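# HYBRID SHRINKAGE IN THE ORDINAL ONE-WAY LAYOUT: THE RISK ATTAINABLE WITH $k$ THRESHOLDS

Claude

*Autonomous unpublished manuscript*

A hybrid shrinkage estimator cuts an orthonormal basis into consecutive pieces and treats each piece by monotone shrinkage (MS) or by soft-thresholding (ST). This paper finds the exact order of the smallest maximum risk that such estimators can have. The setting is a Gaussian one-way layout with one observation at each of $p$ equally spaced levels. The means are bounded and their $d$th differences lie in an $\ell^q$ ball, $1\le q<2$. With $k$ thresholded pieces, the best maximum risk exceeds the minimax order by an explicit power of the $k$-fold iterated logarithm of $p$. Consequently, $\log^*p-O(1)$ thresholds are necessary and sufficient for the minimax order. One MS piece lowers the power, and further MS pieces do not. The lower bound allows up to $p^\varepsilon$ pieces and any library of up to $\exp(p^\varepsilon)$ bases, where $\varepsilon=1/(20d+10)$. It also allows any nondecreasing shrinkage rule in place of ST, and tuning by an oracle who knows the means. The bound is attained by minimizing estimated risk in the penalty basis of a difference operator with weighted rows. In the bases of unweighted difference operators of bounded order, every shrinkage estimator misses the minimax order by a power of $p$.

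**1. Introduction.** An ordinal factor with $p$ equally spaced levels, each observed once under Gaussian errors, gives the model

$$y\sim N(\mu,\sigma^2I_p),\qquad \mu\in R^p. \tag{1.1}$$

We choose units so that $\sigma=1$. The estimators constructed below do not use this value. An estimator $\hat\mu$ has loss $L(\hat\mu,\mu)=p^{-1}|\hat\mu-\mu|^2$ and risk $R(\hat\mu,\mu)=\mathrm EL(\hat\mu,\mu)$. Here $|\cdot|$ is Euclidean norm, and $\|\cdot\|$ will denote maximum norm.

Beran (2004) estimates $\mu$ by expanding $y$ in the eigenbasis of a difference penalty. He applies MS to the leading coefficients and ST, with a single threshold, to the rest. He also mentions the other two-piece hybrids, ST × ST among them, but concentrates on MS × ST because of its success in his examples. His main theorem shows that minimizing estimated risk is asymptotically as good as using the best candidate. That leaves open how good the best candidate is. Could it be improved by another penalty matrix, another thresholding rule, better tuning or more pieces?

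We answer these questions for the standard classes of means that vary slowly at most levels and quickly at a few. Fix an integer $d\ge1$ and a number $1\le q<2$. With $D_d$ the $(p-d)\times p$ matrix of $d$th differences, let

$$[\mu]=\Big(p^{-1}\sum_i|p^d(D_d\mu)_i|^q\Big)^{1/q},\qquad \Theta=\{\mu:\|\mu\|\le1,\ [\mu]\le1\}. \tag{1.2}$$

The minimax risk over $\Theta$ has order $p^{-2d/(2d+1)}$ [cf. Donoho and Johnstone (1998)]. Define

$$\kappa=2/q-1,\qquad \ell_0=p,\qquad \ell_j=\max\{1,\log\ell_{j-1}\},\qquad \log^*p=\min\{j:\ell_j=1\}.$$

Allow a hybrid $m\ge0$ MS pieces and $k\ge1$ thresholded pieces, with $m+k\le p^{1/(20d+10)}$. Theorem 4.1 shows that its smallest maximum risk over $\Theta$, in the best basis and with the best tuning, has order

$$p^{-2d/(2d+1)}\,\ell_k^{\,\gamma/(2d+1)},\qquad \gamma=\begin{cases}2d,& m=0,\\ \kappa,& m\ge1.\end{cases} \tag{1.3}$$

The constants do not depend on $m$ or $k$.

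EXAMPLE. When $d=q=1$, the class $\Theta$ consists of the bounded mean vectors with total variation at most one. It contains all monotone means with values in $[0,1]$. Table 1 lists the resulting orders. The first entry is a lower bound and the others are exact.

TABLE 1. *Best maximum risk when $d=q=1$*

| Shrinkage strategy | Basis | Order |
|---|---|---|
| any | difference penalty of bounded order | at least $p^{-1/2}$ |
| ST | best | $p^{-2/3}(\log p)^{2/3}$ |
| MS × ST | best | $p^{-2/3}(\log p)^{1/3}$ |
| ST × ST | best | $p^{-2/3}(\log\log p)^{2/3}$ |
| MS × ST × ST | best | $p^{-2/3}(\log\log p)^{1/3}$ |
| $\log^*p$ ST pieces | best | $p^{-2/3}$ |

Thus MS × ST does improve the order of risk of ST, but no choice of penalty matrix removes its logarithm. In this worst-case asymptotic sense, ST × ST is the better two-piece hybrid.

Earlier work concerns mainly wavelet bases and the two extremes of the table. A single threshold is minimax up to a logarithmic factor [Donoho, Johnstone, Kerkyacharian and Picard (1995)]. Hall and Patil (1996) and Efromovich (1999) studied estimators that treat the coarse coefficients linearly and threshold the others. For $k=1$ and deterministic tuning, the upper bound in (1.3) is a routine wavelet calculation. At the other extreme, a separate threshold for each resolution level gives the minimax order [Donoho and Johnstone (1995, 1998), Delyon and Juditsky (1996), Johnstone and Silverman (2005)]. Those procedures use on the order of $\log p$ thresholds. Our upper bound coarsens the increasing thresholds of Delyon and Juditsky into a staircase with $k$ steps.

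Among lower bounds, Cai (2008) showed that separable rules pay a logarithmic factor for adapting to unknown smoothness. The obstruction found here is different, since it is present when $d$, $q$ and even $\mu$ are known to whoever tunes the estimator. Bounds valid in every orthonormal basis go back to Kashin (1985) and Donoho (1993), from whom we borrow the use of random signs and moment inequalities on a hypercube. The new step is to superimpose $k+1$ randomly thinned hypercubes whose relative dimensions form a tower of exponentials. A hybrid with $k$ thresholds must fail on one of them. We know of no earlier bound that is sharp in the number of thresholds, even for a fixed wavelet basis.

Section 2 defines the estimators and Section 3 discusses the penalty matrix. Section 4 states the main theorem and gives all proofs. Positive constants $c$ and $C$ may change from line to line. They, and the meaning of "large $p$," depend only on $d$, $q$ and, where it appears, the order $r$ of the penalty.

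**2. HS estimators with several pieces.** This section defines two classes of hybrid shrinkage (HS) estimators. The lower bound will hold for the larger class and will be attained in the smaller.

2.1. *Candidate estimators.* For an orthogonal matrix $U$ with columns $u_1,\dots,u_p$, write

$$z=U'y,\qquad \xi=U'\mu,\qquad e=z-\xi\sim N(0,I_p).$$

We call $U$ a *penalty basis* of a matrix $D$ if its columns are eigenvectors of $D'D$, in order of increasing eigenvalue. Every orthogonal matrix is a penalty basis of some $D$. Products of vectors are taken componentwise, and an *interval* is a set of consecutive indices.

A *rule* is a nondecreasing function $\delta$ on the real line such that $\delta(x)$ lies between $0$ and $x$. Examples are hard-thresholding, the nonnegative garrote and the ST rule $\delta_t(x)=\operatorname{sgn}(x)(|x|-t)_+$.

Let $\mathcal G(m,k)$ consist of the maps $\psi:R^p\to R^p$ built as follows. Partition $\{1,\dots,p\}$ into intervals, called *pieces*, of two kinds that may occur in any order.

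- There are at most $m$ *MS pieces*. On each, $\psi_j(z)=f_jz_j$, where $f_j\in[0,1]$ is nonincreasing along the piece.
- There are at most $k$ *thresholded pieces*. On each, $\psi_j(z)=\delta(z_j)$ for a rule $\delta$ belonging to that piece.

The candidate estimator of $\mu$ is $U\psi(U'y)$. Let $\mathcal H(m,k)$ be the subclass in which every rule is an ST rule. The MS × ST candidates of Beran (2004) lie in $\mathcal H(1,1)$.

2.2. *Adaptive estimators.* For $\psi\in\mathcal H(m,k)$, put $\dot\psi_j=f_j$ on an MS piece and $\dot\psi_j=I(|z_j|>t)$ on a piece with threshold $t$. Let $\hat\sigma^2$ be the average of $z_j^2$ over $j>p/2$. Stein's (1981) risk estimator with this variance estimate is

$$\hat r(\psi)=p^{-1}\Big[|\psi(z)-z|^2+2\hat\sigma^2\sum_j\dot\psi_j\Big]-\hat\sigma^2. \tag{2.1}$$

For MS × ST it agrees with (2.28) of Beran (2004). Let $\hat\psi$ minimize $\hat r$ over the members of $\mathcal H(m,k)$ whose thresholds do not exceed $\hat\sigma(2\log p)^{1/2}$. The split points are included in the minimization and are unrestricted. The *adaptive HS estimator* is

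$$\hat\mu_{m,k}=U\hat\psi(U'y). \tag{2.2}$$

**3. Choice of penalty matrix.** Thresholding can exploit a local feature of the means only if the basis represents it by few coefficients. Difference penalties fail in this respect, and weighting their rows repairs the failure.

3.1. *Unweighted annihilators.* The first result applies to all shrinkage vectors, hybrid or not.

THEOREM 3.1. *Fix $r$ and choose a penalty basis for each of $D_1,\dots,D_r$. For large $p$, there exists $\mu\in\Theta$ such that, with probability at least $1-p^{-1}$,*

$$L(U\operatorname{diag}\{f\}U'y,\mu)\ge c\,p^{-(2d-\kappa)/(2d+1-\kappa)} \tag{3.1}$$

*for each of these bases $U$ and every $f\in[0,1]^p$.*

The exponent in (3.1) is the one known for linear estimators [Donoho and Johnstone (1998)].

3.2. *Weighted annihilators.* Fix $r$, and let $J$ be the largest integer with $2^Jr\le p$. For $0\le l\le J$, the *cells of level $l$* are the intervals $(\lfloor (i-1)p/2^l\rfloor,\lfloor ip/2^l\rfloor]$, $1\le i\le2^l$. Their lengths lie between $r$ and $2p/2^l$. List the cells of levels $0,\dots,J-1$, level by level, as $I_1,\dots,I_M$, where $M=2^J-1$. *Cut $h$* divides $I_h$ into two cells of the next level.

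Row $i$ of $D_r$ involves the indices $i,\dots,i+r$. Let $h(i)$ be the first cut that separates two of these indices, with $h(i)=M+1$ if there is none. For $\omega>1$, define

$$D_{r,\omega}=\operatorname{diag}\{\omega^{h(i)}\}D_r. \tag{3.2}$$

This matrix has the same band structure as $D_r$ and annihilates the same polynomials. Put $\beta=q(d+1/2)-1$, and note that $\beta\ge1/2$.

THEOREM 3.2. *There exists $\omega_0(p,r)$ such that every penalty basis of $D_{r,\omega}$ with $\omega\ge\omega_0(p,r)$ has the following property. If $d\le r$, $p$ is large and $\mu\in\Theta$, then for all real $N\ge r$ and $1\le t\le p^{1/2}$,*

$$\sum_{j>N}(\xi_j^2\wedge t^2)\le Ct^{2-q}p^{q/2}N^{-\beta}+C,\qquad \sum_{j>p/2}\xi_j^2\le C. \tag{3.3}$$

REMARK. As $\omega\to\infty$, these penalty bases approach discrete multiwavelet bases of the kind introduced by Alpert (1993). The weights in (3.2) span too wide a range for direct numerical use. A limiting basis can instead be computed cell by cell through Gram–Schmidt orthogonalization, and the proofs apply to it unchanged.

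**4. Asymptotics of maximum risk.** With $\gamma$ as in (1.3), set

$$\varepsilon=1/(20d+10),\qquad K=(p\,\ell_k^\gamma)^{1/(2d+1)}.$$

Then (1.3) equals $K/p$, and $K\ge p^{10\varepsilon}$.

4.1. *The limits of hybrid shrinkage.*

THEOREM 4.1. *Let $p$ be large, and let $m\ge0$ and $k\ge1$ satisfy $m+k\le p^\varepsilon$.*

(a) *For every nonrandom set $\mathcal U$ of at most $\exp(p^\varepsilon)$ orthogonal matrices, there exists $\mu\in\Theta$ such that, on an event of probability at least $1-p^{-1}$,*

$$\min_{U\in\mathcal U}\ \inf_{\psi\in\mathcal G(m,k)}L(U\psi(U'y),\mu)\ge cK/p. \tag{4.1}$$

(b) *Let $r\ge d$ and let $U$ be a penalty basis as in Theorem 3.2. Then*

$$\sup_{\mu\in\Theta}R(\hat\mu_{m,k},\mu)\le CK/p. \tag{4.2}$$

*For $m\ge1$, this remains true if the minimization defining $\hat\psi$ is confined to hybrids with a single MS piece, placed first.*

Part (a) bounds the realized loss of all candidates at once. It therefore applies to every method of selecting the basis from $\mathcal U$, the split points, the shrinkage vectors and the rules. In part (b), neither the basis nor the estimator depends on $d\le r$ or on $q$. The remainder $p^{-1/2}(\log p)^{1/4}$ in Beran's analysis is of larger order than $K/p$, so (b) needs a sharper study of estimated risk. Lemma 4.4 provides it.

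For $k\le\log^*p$ we have $\log^*\ell_k=\log^*p-k$, and for larger $k$ we have $\ell_k=1$. Hence $\ell_k$ stays bounded exactly when $\log^*p-k$ is bounded above. This gives the following consequence.

COROLLARY 4.1. *Let $m$ and $k$ depend on $p$ as permitted in Theorem 4.1. Maximum risk $O(p^{-2d/(2d+1)})$ over $\Theta$ is attainable by selecting from $\mathcal G(m,k)$ and from some library of at most $\exp(p^\varepsilon)$ bases if and only if $k\ge\log^*p-O(1)$. In that case the estimator in part* (b) *attains it.*

The idea behind (a) is as follows. If the total squared error is to be of order $K$, a piece of length $Kx$ needs a threshold of order $(\log x)^{1/2}$. Such a threshold erases moderate coefficients, which must therefore lie in shorter pieces. The class $\Theta$ is rich enough to force a piece whose value of $x$ is only about one logarithm smaller. Repeating the argument uses up one threshold for each logarithm.

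4.2. *Auxiliary results.* Let $\Phi$ be the standard normal distribution function, and put

$$s=p^{2\varepsilon},\qquad \pi_0=\Phi(-2),\qquad C_0=10/\pi_0.$$

Call a set of indices *simple* if it is a union of at most $p^\varepsilon$ intervals. The empty set is simple. The first lemma shows what small loss implies about $\xi$.

LEMMA 4.1. *Fix $\xi\in R^p$. Suppose that $m+k\le p^\varepsilon$, $B\ge p^{4\varepsilon}$ and $40\le T_1\le\dots\le T_{k+1}\le p^{\varepsilon/2}$. Put $T_0=0$. Outside an event of probability at most $5(k+1)p^2e^{-s}$, the following hold.*

(a) *If $|fz-\xi|^2\le B$ for some $f\in[0,1]^p$, then $\sum_j(\xi_j^2\wedge1)\le C_0B$.*

(b) *If $|\psi(z)-\xi|^2\le B$ for some $\psi\in\mathcal G(m,k)$, then there exist $1\le i\le k+1$ and a simple set $F$ such that*

$$\#F\le C_0B\,I(m\ge1)+(i-1)B\exp(T_{i-1}^2),\qquad \sum_{j\notin F}\xi_j^2I(|\xi_j|\le T_i)\le C_0B. \tag{4.3}$$

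PROOF. For independent $Y_j\in[0,b]$, the inequality $e^{-x}\le1-x/2$ on $[0,1]$ and Markov's inequality show that

$$\sum Y_j\ge\tfrac12\sum\mathrm EY_j-bs \tag{4.4}$$

with probability at least $1-e^{-s}$. Let $A_j=I(e_j\le-2)$ if $\xi_j\ge0$ and $A_j=I(e_j\ge2)$ otherwise. We work on the event that (4.4) holds over every interval, for every $i$, for each of the sequences

$$A_j,\qquad(\xi_j^2\wedge1)A_j,\qquad \xi_j^2I(|\xi_j|\le T_i)A_j,\qquad I(|\xi_j|\le1,\ \pm e_j\ge T_i+1).$$

Here $b=T_i^2$ for the third sequence and $b=1$ for the others.

When $A_j=1$, three facts hold. By symmetry we verify them for $\xi_j\ge0$, so that $z_j\le\xi_j-2$.

(i) For $f_j\in[0,1]$, we have $|f_jz_j-\xi_j|\ge|\xi_j|\wedge2$, because $f_jz_j\le(\xi_j-2)_+$.

(ii) If $f_j\ge1/2$, the error is at least $1$, because $f_jz_j\le\max\{z_j,z_j/2\}\le\xi_j-1$. If $f_j<1/2$, it is at least $|\xi_j|/2$, because $f_jz_j\le\xi_j/2$.

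(iii) If a rule has $|\delta(\pm T_i)|\le2$ and $|\xi_j|\le T_i$, then $|\delta(z_j)-\xi_j|\ge|\xi_j|/2$, because $\delta(z_j)\le2\wedge(\xi_j-2)_+\le\xi_j/2$.

By (i) and (4.4), $B\ge(\pi_0/2)\sum(\xi_j^2\wedge1)-s$. This proves (a).

In (b), $\psi(z)=fz$ for some $f\in[0,1]^p$. By (a), at most $C_0B$ indices have $|\xi_j|>1$. Let $F_0$ consist of the indices in MS pieces at which $f_j\ge1/2$. It meets each MS piece in an initial interval. By (ii), $B\ge(\pi_0/2)\#F_0-ms$, so that $\#F_0\le C_0B\,I(m\ge1)$.

Next consider a thresholded piece of length greater than $B\exp(T_i^2)$. Since $\exp(T^2)\ge C_0+4/\Phi(-T-1)$ for $T\ge40$, more than $4B/\Phi(-T_i-1)$ of its indices have $|\xi_j|\le1$. If $\delta(T_i)>2$, each such index with $e_j\ge T_i+1$ has error at least $1$. By (4.4) the total squared error would exceed $2B-s\ge B$. The case $\delta(-T_i)<-2$ is excluded in the same way. Thus (iii) applies on this piece.

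Let $b_i$ count the thresholded pieces of length at most $B\exp(T_i^2)$. Because $b_{k+1}\le k$, there is a smallest $i$ with $b_i\le i-1$. If $i\ge2$, then $i-1\le b_{i-1}\le b_i\le i-1$. In all cases, therefore, $b_i$ counts exactly $i-1$ pieces, each of length at most $B\exp(T_{i-1}^2)$. Let $F$ be their union with $F_0$.

The complement of $F$ consists of at most $m+k$ intervals. On them, (ii), (iii) and (4.4) give

$$4B\ge\frac{\pi_0}2\sum_{j\notin F}\xi_j^2I(|\xi_j|\le T_i)-(m+k)T_i^2s.$$

The last term is at most $p^{4\varepsilon}\le B$, and (4.3) follows. □

LEMMA 4.2. *Let $X$ have independent components in $[-1,1]$, and let $g\ge0$ be convex with Euclidean Lipschitz constant $b$. With probability at least $1-e^{-s}$,*

$$|g(X)-(\mathrm Eg^2(X))^{1/2}|\le Cbs^{1/2}.$$

PROOF. Let $g_0$ be a median of $g(X)$. Theorem 6.6 of Talagrand (1996) states that $\mathrm P(|g(X)-g_0|\ge t)\le4\exp(-t^2/(16b^2))$. Integration gives $|(\mathrm Eg^2(X))^{1/2}-g_0|\le8b$. The assertion follows because $s\ge1$. □

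The unfavorable means are built from bumps. Fix a nonzero infinitely differentiable function $\chi$ with support in $(0,1)$. For an integer $n\le2p^{1/2}$, put $b=\lfloor p/n\rfloor$. For $1\le l\le n$, let $\phi_{n,l}$ be the unit vector proportional to $\{\chi(t/b-l+1):1\le t\le p\}$. These $n$ vectors have disjoint supports, and for large $p$ the normalizing divisor has order $b^{1/2}$.

Suppose that $v=\sum_lv_l\phi_{n,l}$ has at most $\nu$ nonzero coefficients, all bounded by $a$ in absolute value. Then $D_dv$ has at most $\nu(b+d)$ nonzero entries, each bounded by $Cab^{-d-1/2}$. Since $2/q=1+\kappa$,

$$\|v\|^2\le Ca^2n/p,\qquad [v]^2\le Ca^2\nu^{1+\kappa}n^{2d-\kappa}/p. \tag{4.5}$$

LEMMA 4.3. *There exists $c_0>0$ such that the following holds for large $p$. Let $\#\mathcal U\le\exp(p^\varepsilon)$ and $p^{9\varepsilon}\le Q\le p^{11\varepsilon}$. Suppose that, for $1\le i\le h$,*

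$$40\le T_i\le p^{\varepsilon/2},\qquad 1600/T_i^2\le x_i\le p^\varepsilon,\qquad x_i\ge4^i\ \text{ if } i\ge2, \tag{4.6}$$

$$p^{-1}Q^{2d+1}x_i^{2d-\kappa}T_i^{-2\kappa}\le c_04^{-i}. \tag{4.7}$$

*Then there exists $\mu\in\Theta$ such that, for every $U\in\mathcal U$, every $i\le h$ and every simple $F$ with $\#F\le x_iQ/4$,*

$$\sum_{j\notin F}\xi_j^2I(|\xi_j|\le T_i)\ge Q/4. \tag{4.8}$$

PROOF. Put $n_i=\lceil x_iQ\rceil$, $a_i=T_i/40$ and $\theta_i=Q/(a_i^2n_i)$. By (4.6), we have $h\le\log p$, $\theta_i\le1$ and $p^{8\varepsilon}\le n_i\le2p^{12\varepsilon}\le 2p^{2/5}$. Let the $X_{il}$ be independent, equal to $\pm1$ with probability $\theta_i/2$ each and to $0$ otherwise. Define

$$\mu^{(i)}=a_i\sum_{l=1}^{n_i}X_{il}\phi_{n_i,l},\qquad \mu=\sum_{i=1}^h\mu^{(i)}.$$

We show that this random vector has the required properties with probability tending to one.

By Chebyshev's inequality, outside an event of probability at most $hp^{-8\varepsilon}$, every $\mu^{(i)}$ has at most $2Q/a_i^2$ nonzero coefficients. Then (4.5) bounds $[\mu^{(i)}]^2$ by a constant times the left side of (4.7). For small $c_0$ this gives $[\mu^{(i)}]\le2^{-i}$, and so $[\mu]\le1$. Also $\|\mu\|\le Chp^{\varepsilon/2-3/10}\le1$. Hence $\mu\in\Theta$.

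Fix $U$, and put $w_{ij}=\sum_l(u_j'\phi_{n_i,l})^2$. Then $0\le w_{ij}\le1$ and $\sum_jw_{ij}=n_i$. The variable $u_j'\mu^{(i)}$ has mean zero and variance $Qw_{ij}/n_i$. Now fix $i$ and $F$ as well, and write

$$\zeta=U'\mu^{(i)},\qquad \rho=\xi-\zeta,\qquad S=\{j:|\rho_j|>T_i/2\}.$$

We apply Lemma 4.2 to

$$g_1=\Big(\sum_jw_{ij}\rho_j^2\Big)^{1/2},\qquad g_2=\Big(\sum_j(|\zeta_j|-T_i/4)_+^2\Big)^{1/2},\qquad g_3=\Big(\sum_{j\notin F\cup S}\xi_j^2\Big)^{1/2}.$$

For $g_3$ we condition on the components other than $\mu^{(i)}$, which fixes $\rho$ and $S$. Each function is then convex in the remaining $X$'s, with Lipschitz constant at most $a_1+\dots+a_h$. The deviation in Lemma 4.2 is thus at most $\Delta=Cp^{3\varepsilon/2}\log p$, which is negligible compared with both $n_i^{1/2}$ and $Q^{1/2}$. There are at most $\exp(Cp^\varepsilon\log p)$ triples $(U,i,F)$, while $s=p^{2\varepsilon}$. Hence all the deviation bounds hold together with probability tending to one.

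First, independence of the components and (4.6) give

$$\mathrm Eg_1^2=\sum_{i'\ne i}\frac Q{n_{i'}}\sum_jw_{ij}w_{i'j}\le n_i\sum_{i'\ne i}\frac Q{\max\{n_i,n_{i'}\}}\le n_i\sum_{i'\ne i}4^{-\max\{i,i'\}}\le n_i.$$

Therefore $g_1^2\le4n_i$, and $\sum_{j\in S}w_{ij}\le16n_i/T_i^2\le n_i/100$. Also $\sum_{j\in F}w_{ij}\le n_i/4$. The conditional second moment of $g_3$ is at least the sum of the conditional variances, which is

$$(Q/n_i)\sum_{j\notin F\cup S}w_{ij}\ge0.74\,Q.$$

It follows that $g_3\ge0.86\,Q^{1/2}-\Delta$.

Next, expanding the fourth moment gives $\mathrm E\zeta_j^4\le a_i^4(\theta_i+3\theta_i^2)w_{ij}^2\le4a_i^4\theta_iw_{ij}$. Because $(|x|-T/4)_+\le x^2/T$,

$$\mathrm Eg_2^2\le T_i^{-2}\sum_j\mathrm E\zeta_j^4\le4a_i^2Q/T_i^2=Q/400.$$

Hence $g_2\le0.05\,Q^{1/2}+\Delta$.

Finally, if $j\notin S$ and $|\xi_j|>T_i$, then $|\zeta_j|-T_i/4\ge|\xi_j|-3T_i/4\ge|\xi_j|/4$. The square root of the sum in (4.8) is therefore at least

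$$g_3-4g_2\ge0.66\,Q^{1/2}-5\Delta\ge Q^{1/2}/2.\qquad\square$$

The last lemma concerns estimated risk. Write $\lambda=\log p$. For nonrandom $\psi$, let $V(\psi)=\mathrm E|\psi(z)-\xi|^2$.

LEMMA 4.4. *Suppose that $|\xi|^2\le p$ and $\sum_{j>p/2}\xi_j^2\le C$. Put $Z=|e|^2-p\hat\sigma^2$. Outside an event of probability at most $Cp^{-4}$, we have $|\hat\sigma^2-1|\le C(\lambda/p)^{1/2}$ and*

$$|W(\psi)-V(\psi)|\le V(\psi)/2+C(m+k)\lambda^3 \tag{4.9}$$

*for all $\psi\in\mathcal H(m,k)$ with thresholds at most $2\lambda^{1/2}$. Here $W(\psi)$ may be either $|\psi(z)-\xi|^2$ or $p\hat r(\psi)-Z$.*

PROOF. By normal and chi-squared tail bounds, outside an event of probability $Cp^{-4}$ we have $\|e\|\le4\lambda^{1/2}$ and, for every interval $I$,

$$\Big|\sum_I(e_j^2-1)\Big|\le C(\lambda\,\#I)^{1/2}+C\lambda,\qquad \Big|\sum_I\xi_je_j\Big|\le C\Big(\lambda\sum_I\xi_j^2\Big)^{1/2}. \tag{4.10}$$

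The assertion about $\hat\sigma^2$ follows. For a single piece $I$, define

$$S_1=\sum_I(\psi_j-\xi_j)^2,\qquad S_2=\sum_I(\psi_j-\xi_j)e_j,\qquad S_3=\sum_I\dot\psi_j,\qquad V_I=\mathrm ES_1.$$

Stein's identity and Cauchy–Schwarz give $\mathrm ES_3=\mathrm ES_2\le(pV_I)^{1/2}$. We claim that, simultaneously over all pieces and their tunings,

$$|S_a-\mathrm ES_a|\le C\lambda^{3/2}V_I^{1/2}+C\lambda^2,\qquad a=1,2,3. \tag{4.11}$$

On an MS piece, with all vectors restricted to $I$, we have $V_I=|f|^2+|(1-f)\xi|^2$. The sum $S_3$ is constant, and

$$S_1-\mathrm ES_1=\sum f_j^2(e_j^2-1)-2\sum[(1-f_j)-(1-f_j)^2]\xi_je_j,$$

$$S_2-\mathrm ES_2=\sum f_j(e_j^2-1)-\sum(1-f_j)\xi_je_j.$$

If $g$ is a monotone vector with entries in $[0,1]$, each set $\{j:g_j>u\}$ is an interval. Writing $g_j=\int_0^1I(g_j>u)\,du$ and using (4.10),

$$\Big|\sum g_j\xi_je_j\Big|\le C\lambda^{1/2}\int_0^1\min\{p^{1/2},|g\xi|/u\}\,du\le C\lambda^{1/2}(1+\lambda|g\xi|).$$

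In the same way, $|\sum g_j(e_j^2-1)|\le C\lambda+C\lambda^{3/2}|g|$. Apply the first bound to $1-f$ and $(1-f)^2$, and the second to $f$ and $f^2$. This proves (4.11) for MS pieces.

On an ST piece, let $v_j=\mathrm E(\delta_t(z_j)-\xi_j)^2$. We first check that $\mathrm P(|z_j|>t)\le C\lambda v_j$. By symmetry take $\xi_j\ge0$, so that $\mathrm P(|z_j|>t)\le2\mathrm P(e_j>t-\xi_j)$. Conditional on $e_j>t-\xi_j$, the error equals $e_j-t$ and has density at most $C(1+t)$, by the bound on Mills' ratio. Its conditional second moment is therefore at least $c/\lambda$, as required.

Now multiply the $j$th summand of each $S_a$ by $I(|e_j|\le4\lambda^{1/2})$. Since $|\delta_t(z_j)-\xi_j|\le t+|e_j|$, this changes its mean by at most $C\lambda p^{-4}$. The truncated summand is bounded by $C\lambda$ and has second moment at most $C\lambda v_j$. Bernstein's inequality gives (4.11), for fixed $I$ and $t$, outside an event of probability $Cp^{-10}$.

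Take a union over $I$ and over a grid of mesh at most $1/p$ in $[0,2\lambda^{1/2}]$. Between adjacent grid points, $S_1$, $S_2$ and all three expectations change by at most $C\lambda^{1/2}$, while $S_3$ is monotone in $t$. This proves (4.11) for all $t$.

By (2.1), $p\hat r(\psi)-Z$ is the sum over pieces of $S_1-2(S_2-S_3)+2(\hat\sigma^2-1)S_3$. By the bounds above, this expression and $S_1$ each differ from $V_I$ by at most

$$C\lambda^{3/2}V_I^{1/2}+C\lambda^2\le V_I/2+C\lambda^3.$$

Summing over pieces gives (4.9). □

4.3. *Proof of Theorem* 4.1. (a) Put

$$\alpha=(6d+1)/\kappa,\qquad c_1=\varepsilon/\alpha,\qquad c_2=c_0/(4\cdot1600^{2d}).$$

Choose a constant $\ell_*$ such that $c_1\ell_*\ge1600$ and $x^\varepsilon\le c_1x$ for all $x\ge\ell_*$. We will apply Lemma 4.1 to every $U\in\mathcal U$. For large $p$, the exceptional events have total probability at most $5(k+1)p^2\exp(p^\varepsilon-s)\le p^{-1}$.

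Suppose first that $\ell_k\ge\ell_*$. Define $T_i=\tau_i^{1/2}$, $1\le i\le k+1$, through

$$\tau_1=c_1\ell_k,\qquad \tau_{i+1}=\exp(\alpha\tau_i).$$

If $i\le k$ and $\tau_i\le c_1\ell_{k+1-i}=c_1\log\ell_{k-i}$, then $\tau_{i+1}\le\ell_{k-i}^\varepsilon\le c_1\ell_{k-i}$. By induction,

$$1600\le\tau_1\le\dots\le\tau_{k+1}\le\ell_0^\varepsilon=p^\varepsilon.$$

Set

$$Q=(c_2p\tau_1^\gamma)^{1/(2d+1)},\qquad x_1=\begin{cases}1600/\tau_1,&m=0,\\1,&m\ge1,\end{cases}\qquad x_i=\exp(2\tau_{i-1})\ \text{ for }i\ge2.$$

For large $p$ we have $p^{9\varepsilon}\le Q\le p^{11\varepsilon}$. Condition (4.6) holds because $4^i\le\exp(\tau_{i-1})\le x_i\le\tau_i$ for $i\ge2$. For $i=1$, the left side of (4.7) equals $c_21600^{2d-\kappa}$ if $m=0$ and $c_2$ if $m\ge1$. For $i\ge2$, it is at most

$$c_2\exp\{(2d+4d-\alpha\kappa)\tau_{i-1}\}=c_2\exp(-\tau_{i-1})\le c_24^{-i}.$$

Thus Lemma 4.3 applies with $h=k+1$. Take the mean vector it provides, and put $B=Q/(5C_0)$.

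Suppose that, outside the exceptional events, some $U\in\mathcal U$ and $\psi\in\mathcal G(m,k)$ have $|\psi(z)-\xi|^2\le B$. Lemma 4.1(b) supplies $i$ and $F$. If $i=1$, then $\#F\le(Q/5)I(m\ge1)$. If $i\ge2$, then $\#F\le(Q/5)\,i\exp(\tau_{i-1})$. In both cases $\#F\le x_iQ/4$. The sum in (4.3) is then at most $Q/5$, and by (4.8) it is at least $Q/4$. This contradiction shows that every candidate has loss greater than $B/p\ge cK/p$.

Suppose next that $\ell_k<\ell_*$, so that $K\le Cp^{1/(2d+1)}$. Apply Lemma 4.3 with $h=1$, $T_1=40$, $x_1=1$ and $Q=(c_2p)^{1/(2d+1)}$. With $F$ empty, (4.8) gives $\sum(\xi_j^2\wedge1)\ge Q/6400$ for every $U\in\mathcal U$. Lemma 4.1(a), with $B=Q/(7000C_0)$ and all $T_i=40$, now yields (4.1).

(b) We first construct a nonrandom $\psi^0\in\mathcal H(m,k)$ with $V(\psi^0)\le CK$ throughout $\Theta$. For this purpose we may assume $k\le\log^*p$, since larger $k$ enlarges the class and leaves $K$ unchanged. Put

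$$N_0=p,\qquad N_i=K\ell_i^4\ \text{ for }1\le i<k,\qquad N_k=K\,I(m\ge1).$$

These numbers decrease with $i$ when $p$ is large. For $1\le i\le k$, apply ST on the indices $N_i<j\le N_{i-1}$ with threshold $t_i$, where

$$t_1^2=2\log(p/K),\qquad t_i^2=16\ell_i\ \text{ for }i\ge2.$$

If $m\ge1$, treat $j\le K$ as an MS piece with $f_j=1$. That piece contributes at most $K$ to $V(\psi^0)$.

We use the standard bound

$$\mathrm E(\delta_t(z_j)-\xi_j)^2\le e^{-t^2/2}+\{\xi_j^2\wedge(1+t^2)\} \tag{4.12}$$

[cf. Donoho and Johnstone (1994), proof of Theorem 1]. Note that $1\le t_i^2\le16\ell_i$ for all $i$. Also $\sum_{i\le k}\ell_i^{-1}\le C$, because $\ell_{i-1}=\exp(\ell_i)\ge2\ell_i$ for $i<\log^*p$.

The first term in (4.12) sums to at most $K$ on piece $1$. On piece $i\ge2$ it sums to at most $N_{i-1}\exp(-8\ell_i)\le K\ell_{i-1}^{-4}$. Its total is therefore at most $CK$.

For the second term, use (3.3) and the identity $p^{q/2}K^{-\beta}=K\ell_k^{-\gamma q/2}$. A piece $i<k$ contributes at most

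$$C\ell_i^{1-q/2}K\ell_i^{-4\beta}+C\le CK/\ell_i+C,$$

so these pieces contribute at most $CK$ in all. If $m\ge1$, piece $k$ contributes at most $CK\ell_k^{1-q/2-\kappa q/2}+C$, and the exponent is zero. If $m=0$, divide piece $k$ at $N=K/\ell_k$. The indices $j\le N$ contribute at most $17K$. The others contribute at most $CK\ell_k^{1-q/2-dq+\beta}+C$, and again the exponent is zero. Hence $V(\psi^0)\le CK$.

By (3.3) and $\|\mu\|\le1$, Lemma 4.4 applies. For large $p$, every $t_i^2$ is at most $2(1-10\varepsilon)\lambda$. On the event of that lemma, $\psi^0$ is therefore among the candidates over which $\hat\psi$ minimizes, and all those candidates have thresholds at most $2\lambda^{1/2}$. From $\hat r(\hat\psi)\le\hat r(\psi^0)$ and (4.9),

$$V(\hat\psi)\le3V(\psi^0)+C(m+k)\lambda^3,$$

where $V(\hat\psi)$ is the function $V$ evaluated at $\hat\psi$. Another use of (4.9) gives

$$|\hat\psi(z)-\xi|^2\le5V(\psi^0)+Cp^\varepsilon\lambda^3\le CK.$$

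On the exceptional event, the squared error is at most $(|z|+|\xi|)^2$, whose second moment is at most $Cp^2$. By Cauchy–Schwarz, that event adds at most $C/p$ to the expected squared error. This proves (4.2). The last assertion of (b) holds because the only MS piece of $\psi^0$ comes first. □

4.4. *Proof of Theorem* 3.1. The sliding-window argument used here is known from Nikolskii-type inequalities for shift invariant spaces [Borwein and Erdélyi (2006)].

Let $u$ be a unit eigenvector of $D_h'D_h$, where $h\le r$. Rows $h+1,\dots,p-h$ of the eigenvalue equation show that $u$ satisfies a linear recurrence of order $2h$ with constant coefficients. Put $b=\lfloor p/3\rfloor$. All strings of $b$ consecutive entries of $u$ then lie in one subspace of $R^b$ of dimension $2h$. The projection onto this subspace has trace $2h$, so one of its diagonal entries is at most $2h/b$. At that position, every vector $v$ in the subspace has squared entry at most $(2h/b)|v|^2$. Sliding the string along $u$ shows that the squared entries of $u$ at positions $b,\dots,p-b$ are at most $2r/b$.

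Take $n=\lceil p^{1/(2d+1-\kappa)}\rceil\le2p^{1/2}$ and $\mu=(c_3n)^{1/2}\phi_{n,\lceil n/2\rceil}$. By (4.5) with $\nu=1$, $\mu\in\Theta$ when $c_3$ is small. For large $p$, its support lies in $[b,p-b]$ and has at most $p/n$ points. Therefore, in each of the $r$ bases,

$$\xi_j^2\le c_3n\cdot(p/n)(2r/b)\le1$$

when $c_3$ is small enough. It follows that $\sum(\xi_j^2\wedge1)=|\mu|^2=c_3n$. Apply Lemma 4.1(a) to each basis, with $B=c_3n/(2C_0)$, $m=0$, $k=1$ and $T_1=T_2=40$. This gives (3.1). □

4.5. *Proof of Theorem* 3.2. For $0\le h\le M$, let $\mathcal V_h$ be the space of vectors that are polynomials of degree less than $r$ on each interval left by the first $h$ cuts. Its dimension is $r(h+1)$, and it is the common null space of the rows of $D_r$ with $h(i)>h$. Put $\mathcal V_{M+1}=R^p$. For $1\le h\le M+1$, let $P_h$ be the projection onto $\mathcal V_h\ominus\mathcal V_{h-1}$.

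For some $c_{p,r}>0$ that does not depend on $\omega$, and for $h\le M$,

$$|D_{r,\omega}v|\le2^r\omega^h|v|\ \text{ if }v\in\mathcal V_h,\qquad |D_{r,\omega}v|\ge c_{p,r}\,\omega^{h+1}\operatorname{dist}(v,\mathcal V_h)\ \text{ for all }v.$$

By the first inequality and the Courant–Fischer theorem, $|D_{r,\omega}u_j|\le2^r\omega^h$ for $j\le r(h+1)$. By the second, these $u_j$ lie within $2^r/(c_{p,r}\omega)$ of $\mathcal V_h$. The projection onto their span therefore converges to the projection onto $\mathcal V_h$ as $\omega\to\infty$, uniformly over the choice of eigenvectors.

For $1\le h\le M$, let *group $h$* consist of the indices $rh<j\le r(h+1)$. Let group $M+1$ consist of the indices $j>r2^J$. Choose $\omega_0(p,r)$ so that, for $\omega\ge\omega_0$, the projection onto the span of the $u_j$ in group $h$ is within $p^{-2}$ of $P_h$ in operator norm, for every $h$. The subvector $\xi_{(h)}$ of $\xi$ in group $h$ then satisfies

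$$|\xi_{(h)}|\le|P_h\mu|+p^{-3/2}. \tag{4.13}$$

On a cell $I$, subtract from $\mu$ the polynomial of degree less than $d$ that interpolates its first $d$ values. Up to sign, the remainder $v_I$ is a $d$-fold partial sum of $D_d\mu$. Thus

$$|v_I|\le(\#I)^{d-1/2}\sum_{i:\,[i,i+d]\subset I}|(D_d\mu)_i|. \tag{4.14}$$

For $h\le M$, the range of $P_h$ consists of vectors supported on $I_h$ and orthogonal there to polynomials of degree less than $r$. Since $d\le r$, we have $|P_h\mu|\le|v_{I_h}|$. Hölder's inequality and $\sum|(D_d\mu)_i|^q\le p^{1-dq}$ give

$$\sum_{h:\,I_h\text{ has level }l}|P_h\mu|^q\le(2p/2^l)^\beta p^{1-dq}\le Cp^{q/2}2^{-l\beta}.$$

An index $j$ with $r\le N<j\le r2^J$ belongs to a group whose level satisfies $2^l>N/(2r)$. Each such group has $r$ members. Summing over these levels and using (4.13),

$$\sum_{N<j\le r2^J}|\xi_j|^q\le Cp^{q/2}N^{-\beta}+Cp^{-1/2}. \tag{4.15}$$

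Cells of level $J$ have length at most $4r$. By (4.14),

$$|P_{M+1}\mu|\le C\sum_i|(D_d\mu)_i|\le Cp^{1-d},$$

and so $|\xi_{(M+1)}|\le C$. The first inequality in (3.3) now follows from (4.15) and $x^2\wedge t^2\le t^{2-q}|x|^q$. For the second, take $N=p/2$ in (4.15). The right side is then at most $Cp^{1-dq}+C\le C$, and the Euclidean norm is bounded by the $\ell^q$ norm. □
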